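# Limits of Concurrent Learning in Airborne Source Search: Accuracy versus Collapse of Estimators That Share Their Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concurrent learning based dual control (CL-DCEE) replaces a Bayesian filter by parallel estimators that start from random points and apply one update rule to the same readings. Their disagreement serves as the measure of uncertainty. This paper determines how accurate such estimators can be before their spread collapses. We consider a periodic patrol, a smooth identifiable model with $d$ parameters, a smooth prior, Gaussian noise, and any injective update rule with a bounded or slowly growing data window. Spread is measured by entropy power.

Three bounds are proved. First, the spread can stay comparable to the mean-square-error $R_k$ only if $\sum_k 1/(k^2R_k)<\infty$, which excludes the rate $(\log k)/k$. Second, at statistical efficiency $\rho$, the ratio of spread to error is at most $k^{-\gamma+o(1)}$, where $\gamma=(1-\sqrt{1-\rho})/(1+\sqrt{1-\rho})$. Third, the expected Kullback–Leibler divergence of the ensemble law from the posterior is at least $(1-o(1))\,d\sqrt{(\log k)/2}$ infinitely often. The criterion, the exponent and the constant are all attained on an isotropic plume with four waypoints and a localised prior.

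For the least-squares rule of CL-DCEE with decaying gains, we also prove an analogue of the first bound for the sample covariance of a finite ensemble. It holds under any feedback planner that keeps away from the singularity of the model, provided that errors and spread stay within a small power of $k$ of the parametric scale.

## I. Introduction

A mobile sensor looking for an airborne release must know both where the source probably lies and how uncertain that belief is. Infotaxis [2], Entrotaxis [3] and dual control for exploration and exploitation (DCEE) [4] take both from a Bayesian posterior, which is costly to compute on board.

Li, Chen and Yang [1] proposed a cheaper scheme, CL-DCEE. It draws $N$ estimators from the prior and updates each by gradient descent on the last $q$ readings. The disagreement of the estimators then drives exploration. Their Theorem 1 bounds the mean-square-error (MSE) of each estimator by a noise floor, and their Remark 7 argues that the ensemble also measures uncertainty reliably. Shared-data ensembles remain in use in later DCEE work [5].

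The floor can be lowered by decaying gains, and one may also change the loss, the window or the whole update rule. However, the only source of diversity is the initial draw, and learning contracts it. We ask how far the accuracy can be improved while the ensemble still represents its own error.

Collapse is known for particular rules. Burgers *et al.* [6] showed that an ensemble Kalman filter with unperturbed observations underestimates the variance. The usual remedies are private noise [6] or interaction between members [7]. Young [8] showed that, in linear interpolation by gradient flow, disagreement is set by the scale of the initialisation. Maclaurin *et al.* [9] tracked the entropy lost by randomly initialised gradient descent under bijective updates, and proposed designing deterministic rules that better approximate the posterior. To our knowledge, no limit valid for all injective rules was known in the sequential setting.

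The closest lower bounds are information-theoretic. Barnes and Özgür [10] bounded Fisher information by mutual information. Applied to $k$ readings, their inequality shows that an efficient estimator retains at least a constant amount of information about the noise. For injective recursions we raise this to order $\log k$, with the exact coefficient. Braverman *et al.* [11] proved a logarithmic bound on a different information cost for the streaming coin problem. Wu *et al.* [12] tracked the score of a finite-state estimator and applied the van Trees inequality [13]; we use the same two tools with a continuous state. The underlying intuition, that an invertible computation cannot erase information, goes back to Landauer [14].

The contributions are the following.

1. For periodic patrols, Theorem 1 gives three lower bounds that hold for every injective finite-window rule, however nonlinear.
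2. Theorem 2 attains all three with a reparametrised gradient estimator, for a class of models that includes an isotropic plume example.
3. For the least-squares rule, Theorem 3 extends the summability criterion to feedback planners and finite ensembles, under smoothness and scale conditions.

Section II formulates the problem. Section III treats patrols, Section IV treats the closed loop, and Section V concludes.

## II. Problem Formulation

### A. Dispersion and Sensor Modelling

At step $k$ the agent is at $p_k$ and reads
$$z_k=\mathcal M(p_k,\theta)+\xi_k, \tag{1}$$
where $\theta\in\mathbb R^d$ is unknown and the $\xi_k$ are independent standard Gaussian variables. Thus concentration is measured in units of the noise level. As in the analysis of [1], there are no dropouts. The main example is the isotropic plume
$$\mathcal M(p,\theta)=\frac{Q}{4\pi\zeta_1\|p-s\|}\exp\Big[-\frac{\|p-s\|}{\zeta}-b^{\mathsf T}(p-s)\Big], \tag{2}$$
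with $\theta=(s,Q)\in\mathbb R^4$, known constants $\zeta_1,\zeta>0$ and a known wind vector $b$. Write $\mathcal Z_k=(z_1,\dots,z_k)$.

**Assumption 1.** The path is deterministic with period $T$. The parameter is independent of the noise and has a prior density $\pi_0\in C^1(\mathbb R^d)$. This density is positive on a bounded open set $\mathcal D$, vanishes elsewhere, and satisfies $\int_{\mathcal D}\|\nabla\pi_0\|^2/\pi_0<\infty$. The map
$$H(\theta)=T^{-1/2}\big(\mathcal M(p_1,\theta),\dots,\mathcal M(p_T,\theta)\big)$$
is $C^2$ near $\overline{\mathcal D}$. On $\overline{\mathcal D}$ it is injective and its Jacobian $\nabla H$ has rank $d$.

By compactness, $H$ is bi-Lipschitz on $\overline{\mathcal D}$. The Fisher information per reading, $F(\theta)=\nabla H^{\mathsf T}\nabla H$, is uniformly positive definite there.

### B. Ensemble Modelling

The estimators of CL-DCEE follow
$$X_k^i=X_{k-1}^i+\sum_{t=k-q+1}^{k}G_t\,\nabla_\theta\mathcal M(p_t,X_{k-1}^i)\big[z_t-\mathcal M(p_t,X_{k-1}^i)\big] \tag{3}$$
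with $G_t=2\eta_tI$. We allow any shared rule
$$X_k=\Psi_k(X_{k-1};\,z_{k-q_k+1},\dots,z_k)\in\mathbb R^d. \tag{4}$$
Here $X_k$ is a typical member, and $X_0$ is independent of $\theta$ and the noise.

**Assumption 2.** The maps $\Psi_k$ are Borel. For some $k_0\ge1$ and all $k\ge k_0$, they are injective in their first argument. The window lengths satisfy
$$1\le q_k\le k,\qquad q_{k+1}-q_k\in\{0,1\},\qquad \sum_kq_k/k^2<\infty .$$

Fixed windows are allowed, and so are windows of order $k/(\log k)^2$. Put $\tau_k=k-q_k$. This sequence is nondecreasing, and $\tau_k/k\to1$ because $q_k/k\le\sum_{j\ge k}q_j/j^2$.

**Remark 1.** Rule (3) is injective whenever its increment has Lipschitz constant below one. This holds for small gains if the readings are clipped to a bounded range before use, and the model is extended outside $\mathcal D$ as a bounded function with bounded first and second derivatives.

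### C. Construction of Performance Measures

Given the data, the members are independent samples from the *ensemble law* $\mu_k$, the conditional law of $X_k$ given $\mathcal Z_k$. Let $\pi_k$ be the posterior and $h$ the differential entropy. Define
$$R_k=\frac1d\,\mathbb E\big[(X_k-\theta)^{\mathsf T}F(\theta)(X_k-\theta)\big],$$
$$V_k=\frac1{2\pi\mathrm e}\exp\Big[\frac2d\,h(X_k\mid\mathcal Z_k)+\frac1d\,\mathbb E\log\det F(\theta)\Big],$$
$$K_k=\mathbb E\,\mathrm{KL}(\mu_k\,\|\,\pi_k).$$

The MSE $R_k$, assumed finite, is normalised so that the Cramér–Rao value is $1/k$. The entropy power $V_k$ measures spread in the same units: if $F$ is constant, a Gaussian ensemble with covariance $vF^{-1}$ has $V_k=v$. We set $V_k=0$ if $\mu_k$ fails to have a density with positive probability.

Below, $C$ and $c$ denote positive constants that may depend on the model, the prior and the rule, but not on time.

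## III. Limits of Concurrent Learning on a Patrol

### A. Framework of the Analysis

Assumptions 1 and 2 are in force. For $t\ge k_0$, choose any $n$ with $\tau_n\ge t$ and set
$$\mathcal G_t=\sigma(\theta,X_n,z_{t+1},z_{t+2},\dots). \tag{5}$$

This $\sigma$-field does not depend on $n$. Indeed, the updates after step $n$ are injective and use only readings later than $t$. Hence, for $n'>n$, the map $(X_n,z_{>t})\mapsto(X_{n'},z_{>t})$ is injective and Borel, and such a map has a Borel inverse on its image [15, §15.A]. In words, whatever a member knows about a discarded reading, it keeps forever.

It follows that $\mathcal G_t\subseteq\mathcal G_{t-1}$ and that $\xi_t$ is $\mathcal G_{t-1}$-measurable.

Let $a_t=F(\theta)^{-1/2}\nabla_\theta\mathcal M(p_t,\theta)$. The sum of $a_ta_t^{\mathsf T}$ over any $T$ consecutive steps equals $TI$. Define
$$S_t=\sum_{j\le t}a_j\xi_j,\qquad U_t=\mathbb E[S_t\mid\mathcal G_t],\qquad m_t=\mathbb E[\xi_t\mid\mathcal G_t].$$
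Put $J_t=\mathbb E\|U_t\|^2$, so that $J_t\le dt+C$. Finally, let
$$A_n=\frac1d\sum_{k_0<t\le n}\frac{J_t}{t^2},\qquad B_n=\frac1d\sum_{k_0<t\le n}\mathbb E\,m_t^2 .$$
The sum $A_n$ records what a member learns about the source, and $B_n$ what it retains about the noise.

For $0<\rho\le1$, write
$$\gamma(\rho)=\frac{1-\sqrt{1-\rho}}{1+\sqrt{1-\rho}} .$$

**Lemma 1.** We have $B_n\ge A_n/4-C$. Moreover, if $\liminf A_n/\log n\ge\rho$, then $\liminf B_n/\log n\ge\gamma(\rho)$.

*Proof.* The tower property gives $U_t=\mathbb E[U_{t-1}+a_t\xi_t\mid\mathcal G_t]$. Since $\xi_t$ is $\mathcal G_{t-1}$-measurable,
$$\mathbb E[U_{t-1}\xi_t\mid\theta]=\mathbb E[S_{t-1}\xi_t\mid\theta]=0 .$$
Let $\tilde U_t=U_{t-1}+a_t\xi_t-U_t$ and $\mathbf J_t=\mathbb E[U_tU_t^{\mathsf T}\mid\theta]$. By orthogonality,
$$\mathbf J_t=\mathbf J_{t-1}+a_ta_t^{\mathsf T}-\mathbb E[\tilde U_t\tilde U_t^{\mathsf T}\mid\theta]. \tag{6}$$

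Put $c_t=\mathbb E[U_t\xi_t\mid\theta]=\mathbb E[U_tm_t\mid\theta]$. Then $\mathbb E[\tilde U_t\xi_t\mid\theta]=a_t-c_t$, so $\mathbb E[\|\tilde U_t\|^2\mid\theta]\ge\|a_t-c_t\|^2$. Taking traces and expectations in (6) yields
$$J_t-J_{t-1}\le\mathbb E\big[2a_t^{\mathsf T}c_t-\|c_t\|^2\big]. \tag{7}$$

All sums below run over $k_0<t\le n$. Define
$$P_n=\frac1d\sum\frac{\mathbb E\,a_t^{\mathsf T}c_t}{t},\qquad \ell_n=\frac1d\sum\frac{\mathbb E\|a_t\|^2}{t}=\log n+O(1).$$
Summation by parts and $J_t=O(t)$ give $\sum(J_t-J_{t-1})/t\ge dA_n-C$. The Cauchy–Schwarz inequality gives $\frac1d\sum\mathbb E\|c_t\|^2/t\ge P_n^2/\ell_n$. Dividing (7) by $t$ and summing, we obtain
$$A_n\le2P_n-P_n^2/\ell_n+C. \tag{8}$$

Next, (6) implies $\mathbf J_t\preceq\mathbf J_j+TI$ for $j\le t<j+T$. Therefore
$$\sum_{t=j}^{j+T-1}\frac{a_t^{\mathsf T}\mathbf J_ta_t}{t^2}\le\frac{T(\operatorname{tr}\mathbf J_j+Td)}{j^2}.$$
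Sum this over $k_0<j\le n$. Apart from the first $T-1$ indices, each $t\le n$ is counted $T$ times, so
$$\frac1d\sum\frac{\mathbb E(a_t^{\mathsf T}U_t)^2}{t^2}\le A_n+C .$$
Since $\mathbb E\,a_t^{\mathsf T}c_t=\mathbb E[(a_t^{\mathsf T}U_t)m_t]$, a second use of Cauchy–Schwarz gives
$$P_n^2\le B_n(A_n+C). \tag{9}$$

Take the same $C$ in (8) and (9), and let $x=A_n+C$. Then $x-2C\le2\sqrt{B_nx}$. If $x\ge2C$, squaring gives $B_n\ge x/4-C$, and otherwise this bound is trivial. This proves the first claim.

For the second claim, note that $A_n\le\log n+C$, and that $P_n=O(\log n)$ by (8). Suppose $\Gamma=\liminf B_n/\log n$ is finite. Choose a subsequence attaining it along which $A_n/\log n\to\rho'\in[\rho,1]$ and $P_n/\log n\to P$. By (8) and (9),
$$\rho'\le2P-P^2,\qquad P^2\le\Gamma\rho' .$$
Hence $P\ge1-\sqrt{1-\rho'}$, and $\Gamma\ge(1-\sqrt{1-\rho'})^2/\rho'=\gamma(\rho')\ge\gamma(\rho)$. ∎

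When $X_k\in\mathcal D$ almost surely, define the scaled prediction error
$$L_k=\frac kd\,\mathbb E\|H(X_k)-H(\theta)\|^2 .$$

**Lemma 2.** For all large $k$,
$$\log\frac{R_k}{V_k}\ge B_{\tau_k},\qquad \sum_{j\le k}\frac1{j^2R_j}\le A_{\tau_k}+C. \tag{10}$$
If $X_j\in\mathcal D$ almost surely for all $j\ge j_0$, then also $\sum_{j_0\le j\le k}1/(jL_j)\le A_{\tau_k}+C$.

*Proof.* The law $\mu_k$ is also the conditional law of $X_k$ given $(\theta,\mathcal Z_k)$. Conditional mutual information is at most the expected divergence from any reference law depending only on $\theta$. Therefore
$$I(X_k;\mathcal Z_k\mid\theta)\le\mathbb E\,\mathrm{KL}\big(\mu_k\,\|\,\mathcal N(\theta,R_kF(\theta)^{-1})\big)=\frac d2\log\frac{R_k}{V_k}.$$

Apply the chain rule from the last reading backwards. Independence of the noises and (5) give
$$I(X_k;\mathcal Z_k\mid\theta)=\sum_{t\le k}I(\xi_t;\,\theta,X_k,\xi_{>t})\ge\sum_{k_0<t\le\tau_k}I(\xi_t;\mathcal G_t).$$
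A law with mean $m$ has divergence at least $m^2/2$ from $\mathcal N(0,1)$. Hence $I(\xi_t;\mathcal G_t)\ge\mathbb E\,m_t^2/2$, which proves the first inequality.

For the second, we follow the proof of the van Trees inequality [13]. Let $u=u(X_k,\theta)$ be $C^1$ in $\theta$ and square integrable, with bounded divergence. The score of the data is $F^{1/2}S_k$, so integration by parts in $\theta$ gives
$$-\mathbb E\operatorname{div}_\theta u=\mathbb E\big[u^{\mathsf T}(F^{1/2}S_k+\nabla\log\pi_0)\big].$$
As $u$ is $\mathcal G_{\tau_k}$-measurable, $S_k$ may be replaced by
$$\mathbb E[S_k\mid\mathcal G_{\tau_k}]=U_{\tau_k}+\sum_{\tau_k<t\le k}a_t\xi_t .$$
Given $\theta$, the two terms are centred and orthogonal. Cauchy–Schwarz now yields
$$-\mathbb E\operatorname{div}_\theta u\le\big(\mathbb E\,u^{\mathsf T}Fu\big)^{1/2}\big(J_{\tau_k}+dq_k+C\big)^{1/2}. \tag{11}$$

The choice $u=X_k-\theta$ gives
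$$1/R_k\le J_{\tau_k}/d+q_k+C .$$
If $X_k\in\mathcal D$, we may instead take $u=F^{-1}\nabla H^{\mathsf T}\Delta$ with $\Delta=H(X_k)-H(\theta)$. Then $u^{\mathsf T}Fu\le\|\Delta\|^2$ and $-\operatorname{div}_\theta u=d+O(\|\Delta\|)$, so (11) gives
$$k/L_k\le J_{\tau_k}/d+q_k+C\sqrt k .$$

Divide either bound by $k^2$ and sum. The last two terms are summable, so it remains to bound $\frac1d\sum_{j\le k}J_{\tau_j}/j^2$, ignoring finitely many initial terms. The indices with $\tau_j=\tau_{j-1}+1$ have distinct values $\tau_j\le j$ and contribute at most $A_{\tau_k}$. The remaining indices have $q_j=q_{j-1}+1$. They contribute at most $C\sum_j(q_j-q_{j-1})/j$, which is finite by summation by parts. ∎

**Lemma 3.** If $X_k\in\mathcal D$ almost surely, then
$$K_k=-\frac d2\log V_k-I(\theta;\mathcal Z_k)-\mathbb E\log\pi_0(X_k)+\frac d2L_k+O(1+\sqrt{L_k}). \tag{12}$$
Moreover, $I(\theta;\mathcal Z_k)\le\frac d2\log k+C$.

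*Proof.* Let $\Delta_t=\mathcal M(p_t,X_k)-\mathcal M(p_t,\theta)$. Bayes' formula gives
$$-\log\pi_k(X_k)=-\log\frac{\pi_k(\theta)}{\pi_0(\theta)}-\log\pi_0(X_k)+\sum_{t\le k}\Big(\frac{\Delta_t^2}2-\Delta_t\xi_t\Big).$$
By periodicity, $\mathbb E\sum\Delta_t^2=dL_k+O(1)$. The vector $(\Delta_t)_{t\le k}$ lies in the fixed space of $T$-periodic sequences, which has dimension at most $T$. Projecting the noise onto that space gives
$$\mathbb E\Big|\sum\Delta_t\xi_t\Big|\le\Big(T\,\mathbb E\sum\Delta_t^2\Big)^{1/2}.$$
Adding $-h(X_k\mid\mathcal Z_k)=-\frac d2\log V_k+O(1)$ proves (12).

For the last claim, partition $\mathcal D$ into $O(k^{d/2})$ cells of diameter at most $k^{-1/2}$. The cell containing $\theta$ has entropy at most $\frac d2\log k+C$. Two parameters in one cell give data laws whose divergence is at most $C$, so the mutual information given the cell is at most $C$. ∎

### B. Lower Bounds

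**Theorem 1.** Under Assumptions 1 and 2, the following hold.

(a) For all large $k$,
$$\frac{V_k}{R_k}\le C\exp\Big[-\frac14\sum_{j\le k}\frac1{j^2R_j}\Big]. \tag{13}$$
In particular, $V_k/R_k\to0$ unless $\sum_j1/(j^2R_j)<\infty$.

(b) If $\limsup kR_k\le1/\rho$ with $0<\rho\le1$, then
$$V_k/R_k\le k^{-\gamma(\rho)+o(1)} .$$

(c) Whatever the accuracy,
$$\limsup_{k\to\infty}\frac{K_k}{\sqrt{\log k}}\ge\frac d{\sqrt2}.$$

*Proof.* Parts (a) and (b) follow by combining Lemmas 1 and 2, using $\log\tau_k\sim\log k$.

For (c), suppose that $K_k\le d\kappa\sqrt{\log k}$ for all $k\ge j_0$. Finite divergence forces $X_k\in\mathcal D$ almost surely. Put
$$\beta_k=\frac14\sum_{j_0\le j\le k}\frac1{jL_j}.$$
Lemmas 1 and 2 give $\log(R_k/V_k)\ge\beta_k-C$. Since $H$ is bi-Lipschitz, $kR_k\le CL_k$. Hence
$$-\log(kV_k)\ge\beta_k-\log L_k-C .$$
The prior is bounded and $\log L_k\le2\sqrt{L_k}$, so Lemma 3 gives
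$$\frac2dK_k\ge L_k+\beta_k-C(1+\sqrt{L_k}).$$
It follows that $L_k=O(\sqrt{\log k})$, and then that
$$L_k+\beta_k\le(2\kappa+o(1))\sqrt{\log k}.$$

Let $\alpha=\liminf\beta_k/\sqrt{\log k}\in[0,2\kappa]$. For each $\delta>0$ we eventually have $L_k\le(2\kappa-\alpha+\delta)\sqrt{\log k}$. Insert this into the definition of $\beta_k$ and use $\sum_{2\le j\le k}1/(j\sqrt{\log j})\sim2\sqrt{\log k}$. The result is
$$\alpha\ge\frac1{2(2\kappa-\alpha+\delta)}.$$
Letting $\delta\to0$ gives $\frac12\le\alpha(2\kappa-\alpha)\le\kappa^2$. ∎

**Remark 2.** A fully efficient ensemble has $V_k\le k^{-2+o(1)}$, although its MSE is of order $1/k$. An exact posterior sample has twice the MSE of the posterior mean, which corresponds to $\rho=1/2$. Matching even this accuracy forces collapse with exponent $\gamma(1/2)=3-2\sqrt2$. Increasing $N$ does not help, because the bounds concern the law from which every member is drawn.

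### C. Attainment of the Bounds

**Assumption 3.** Assumption 1 holds with $T=d$. The map $y(\theta)=(\mathcal M(p_j,\theta))_{j\le d}$ sends $\mathcal D$ onto an open cube $\mathcal C$ with sides parallel to the axes. On $\mathcal D$, the prior satisfies $\pi_0\ge c\operatorname{dist}(\cdot,\partial\mathcal D)^{C}$.

This can be arranged for the plume (2) near any parameter $(s,Q)$ with $Q>0$. Place four waypoints $p_j=s+r\omega_j$ at the vertices of a regular tetrahedron, with $\|\omega_j\|=1$. Then
$$\nabla_\theta\log\mathcal M(p_j,\theta)=\big((1/r+1/\zeta)\omega_j+b,\ 1/Q\big).$$
These four vectors are linearly independent because the $\omega_j$ are affinely independent. By the inverse function theorem, we may take $\mathcal D$ to be the local preimage of a small cube $\prod_j(l_j,l_j+w)$. For the prior, give $y(\theta)$ a density proportional to $\prod_j(y_j-l_j)^4(l_j+w-y_j)^4$.

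**Theorem 2.** Under Assumption 3, each of the following is achieved by some rule satisfying Assumption 2, with $q_k=1$ and $X_0\sim\pi_0$.

(a) Given any positive nonincreasing sequence $r_k$ with $\sum1/(k^2r_k)<\infty$, we have $R_k=O(r_k)$ and $\liminf V_k/R_k>0$.

(b) Given any $0<\rho\le1$, we have $\limsup kR_k\le1/\rho$ and $V_k/R_k\ge ck^{-\gamma(\rho)}$ for large $k$.

(c) We have $K_k\le(1+o(1))\,d\sqrt{(\log k)/2}$.

*Proof.* We run gradient descent in the coordinates $y$. Fix an increasing sequence $s_n$ with $s_0=1$, and let $Y_0=y(X_0)$. On the $n$th visit to waypoint $j$, update only coordinate $j$, by
$$Y^{(j)}\leftarrow Y^{(j)}+\frac{s_n-s_{n-1}}{s_n}\big(z_k-Y^{(j)}\big). \tag{14}$$
If $\xi_{j,i}$ is the noise on the $i$th visit, then after $n$ visits
$$Y^{(j)}-y_j(\theta)=\frac1{s_n}\Big[Y_0^{(j)}-y_j(\theta)+\sum_{i\le n}(s_i-s_{i-1})\xi_{j,i}\Big]. \tag{15}$$

A boundary correction keeps the estimate in $\mathcal D$. Let $w$ be the side of $\mathcal C$ and $\delta_k=w/(k+2)$. Define a bijection $\chi_k:\mathbb R^d\to\mathcal C$ coordinatewise. It is the identity on the side interval shortened by $\delta_k$ at both ends. A point at distance $x$ beyond the shortened interval is sent to distance $\delta_k^2/(\delta_k+x)$ inside the corresponding endpoint. For $k\ge1$, set $X_k=y^{-1}(\chi_k(Y_k))$. Each step is then a bijection of $\mathcal D$ depending only on $z_k$. Extending it by the identity outside $\mathcal D$ gives Assumption 2.

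Let $n=\lfloor k/d\rfloor$ and
$$\varepsilon_n^2=\frac1{s_n^2}\Big[\frac1d\,\mathbb E\|Y_0-y(\theta)\|^2+\sum_{i\le n}(s_i-s_{i-1})^2\Big].$$
Cauchy–Schwarz gives $\varepsilon_n^2\ge c/n$, so $\delta_k=o(\varepsilon_n)$. Each sequence chosen below satisfies $s_{n+1}\sim s_n$, $\varepsilon_{n+1}\sim\varepsilon_n$ and $\varepsilon_n=O(n^{-1/4})$.

By (15), $\|Y_k-y(\theta)\|$ has second moment $(1+o(1))d\varepsilon_n^2$ and third moment $O(\varepsilon_n^3)$. The correction adds at most $\delta_k$ to the error in each coordinate. Since $H=y/\sqrt d$, Taylor expansion gives
$$\max(L_k,\,kR_k)\le(1+o(1))\,n\varepsilon_n^2. \tag{16}$$

Call an outcome good if $\operatorname{dist}(y(\theta),\partial\mathcal C)>2\sqrt{\varepsilon_n}$ and $\|Y_k-y(\theta)\|<\sqrt{\varepsilon_n}$. The other outcomes have probability $O(\sqrt{\varepsilon_n})$. For large $k$, on good outcomes $\chi_k$ is the identity near $Y_k$, and
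$$\operatorname{dist}(Y_k,\partial\mathcal C)\ge\tfrac12\operatorname{dist}(y(\theta),\partial\mathcal C).$$
The logarithm of the last distance is integrable because the prior is bounded.

On all outcomes, both $|\log\det\nabla\chi_k(Y_k)|$ and $|\log\pi_0(X_k)|$ are at most $C\log(k(2+\|Y_k\|))$. By Cauchy–Schwarz, the bad outcomes contribute $O(\varepsilon_n^{1/4}\log k)=o(1)$ to their expectations. Hence $\mathbb E\log\pi_0(X_k)=O(1)$. The change-of-variables formula also gives $h(X_k\mid\mathcal Z_k)=-d\log s_n+O(1)$, that is,
$$V_k\asymp s_n^{-2}. \tag{17}$$

The sample means at the waypoints estimate $y(\theta)$ with MSE $O(1/k)$. By the Gaussian maximum-entropy bound, $I(\theta;\mathcal Z_k)\ge\frac d2\log k-C$. Lemma 3 therefore yields
$$K_k\le\frac d2\Big[\log\frac{s_n^2}{n}+L_k\Big]+C(1+\sqrt{L_k}). \tag{18}$$

It remains to choose $s_n$.

For (a), replace $r_k$ by $\min(r_k,k^{-1/2})$, which preserves the hypotheses. Set
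$$s_i-s_{i-1}=2^{-j}\,r_{d2^{j+2}}^{-1/2}\qquad(2^j\le i<2^{j+1}).$$
Monotonicity gives $\sum_{m\le k<2m}1/(k^2r_k)\ge1/(4mr_m)$, so $\sum_i(s_i-s_{i-1})^2<\infty$. If $2^{j+1}\le n<2^{j+2}$, then $s_n^{-2}\le r_{d2^{j+2}}\le r_k$. Thus $\varepsilon_n^2\asymp s_n^{-2}\le r_k$, and (16) and (17) prove (a).

For (b), take $s_n=(n+1)^{(1+\gamma)/2}$ with $\gamma=\gamma(\rho)$. Then
$$n\varepsilon_n^2\to\frac{(1+\gamma)^2}{4\gamma}=\frac1\rho,\qquad V_k\asymp k^{-1-\gamma}.$$

For (c), take $s_n^2=(n+1)\mathrm e^{\lambda_n}$ with $\lambda_n=\sqrt{\frac12\log(n+1)}$. Then $s_n-s_{n-1}\sim s_n/(2n)$, so
$$\sum_{i\le n}(s_i-s_{i-1})^2\sim\sum_{i\le n}\frac{\mathrm e^{\lambda_i}}{4i}\sim\lambda_n\mathrm e^{\lambda_n}.$$
Hence $n\varepsilon_n^2\sim\lambda_n$, and (16) and (18) give $K_k\le(1+o(1))d\lambda_n$. ∎

**Remark 3.** The limit in (b) is the classical variance of stochastic approximation with gain proportional to $1/n$ [16]. The new point is the converse in Theorem 1(b): no injective nonlinear rule obeying the window condition has a better exponent.

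**Remark 4.** The window condition cannot be relaxed to $q_k=O(k/\log k)$. With $q_k\asymp k/\log k$, let $Y_k$ be $Y_0/\sqrt{q_k}$ plus the vector of waypoint means over the last $q_k-1$ readings. This is an injective recursion, since $Y_0$ can be recovered from $Y_{k-1}$ and the current window. The argument above gives $V_k\asymp R_k\asymp(\log k)/k$, which violates (13).

## IV. Limits in Closed Loop

Theorem 1 assumes a fixed path and measures spread by entropy. For the least-squares rule (3), we now allow feedback and work with the sample covariance.

**Assumption 4.** The parameter $\theta$, the window $q$ and the ensemble size $N\ge d+1$ are fixed. There is a filtration $(\mathcal F_k)$ for which the initial states are $\mathcal F_0$-measurable, and $p_k$ and the gain matrix $G_k$ are $\mathcal F_{k-1}$-measurable. The noise $\xi_k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. On some ball around $\theta$, the first three derivatives of $\mathcal M(p,\cdot)$ are bounded uniformly over the flight region. Let $\bar g>0$ bound $\|\nabla_\theta\mathcal M(p,\theta)\|$ on that region.

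Any causal planner and any control errors are allowed, provided that the agent stays in the flight region. For (2), the derivative bounds hold if this region is bounded and at a positive distance from the source.

Let $\bar X_k$ be the ensemble mean, and let $\Sigma_k=\frac1N\sum_i(X_k^i-\bar X_k)(X_k^i-\bar X_k)^{\mathsf T}$. Omitting steps at which $\Sigma_k$ is singular, define
$$\nu_k=(\bar X_k-\theta)^{\mathsf T}\Sigma_k^{-1}(\bar X_k-\theta),\qquad \Lambda_n=\sum_{k\le n}\frac{\operatorname{tr}\Sigma_k^{-1}}{k^2}.$$
Thus $\nu_k$ is the squared error in units of the uncertainty that the ensemble reports. Let $\mathcal E$ be the event that, for all large $k$,
$$\|G_k\|\le k^{-0.8},\qquad \max_i\|X_k^i-\theta\|\le k^{-0.48},\qquad \Sigma_k\succeq k^{-1.04}I .$$
These conditions leave polynomial room around the natural orders $1/k$, $1/\sqrt k$ and $1/k$.

**Theorem 3.** For rule (3) under Assumption 4, almost surely on $\mathcal E$, either $\Lambda_\infty<\infty$ or
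$$\limsup_{n\to\infty}\frac{\nu_n}{\Lambda_n}\ge\frac1{4\bar g^2}.$$
In particular, almost surely on $\mathcal E$, bounded $\nu_n$ requires $\sum_k\operatorname{tr}(\Sigma_k^{-1})/k^2<\infty$, and $\lambda_{\min}(\Sigma_k)=O(1/k)$ implies $\limsup\nu_n/\log n>0$.

*Proof.* All estimates hold almost surely on $\mathcal E$ for large $k$, with random constants. The notation $\tilde O$ hides powers of $\log k$, so $\xi_k=\tilde O(1)$.

We first remove the memory. Let
$$u_t(x)=G_t\nabla_\theta\mathcal M(p_t,x)\,[z_t-\mathcal M(p_t,x)].$$
Near $\theta$, this function and its first two derivatives are $\tilde O(t^{-0.8})$. Define
$$x_k^i=X_k^i-\theta+\sum_{t=k-q+1}^k(t+q-1-k)\,u_t(X_{t-1}^i).$$
Then $x_k^i=X_k^i-\theta+\tilde O(k^{-0.8})$. Within the window, $u_t(X_{k-1}^i)-u_t(X_{t-1}^i)=\tilde O(k^{-1.6})$. Telescoping in (3) therefore gives
$$x_k^i-x_{k-1}^i=q\,u_k(\theta+x_{k-1}^i)+\tilde O(k^{-1.6}).$$

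Put $g_k=\nabla_\theta\mathcal M(p_k,\theta)$, $b_k=qG_kg_k$ and $W_k=qG_k\nabla^2_\theta\mathcal M(p_k,\theta)$. Taylor expansion at $\theta$ yields
$$x_k^i=\Phi_kx_{k-1}^i+b_k\xi_k+\tilde O(k^{-1.6}),\qquad \Phi_k=I-b_kg_k^{\mathsf T}+\xi_kW_k. \tag{19}$$

Next we normalise by the spread. Let $\bar x_k$ be the mean of the $x_k^i$, and let $D_k$ be the $d\times N$ matrix with columns $(x_k^i-\bar x_k)/\sqrt N$. It differs by $o(k^{-0.52})$ from the same matrix formed from the $X_k^i$. Hence $D_kD_k^{\mathsf T}=(1+o(1))\Sigma_k$ as quadratic forms. Its pseudo-inverse satisfies $\|D_k^+\|=O(k^{0.52})$ and, with $\|\cdot\|_{\rm F}$ the Frobenius norm,
$$\|D_k^+\|_{\rm F}^2=(1+o(1))\operatorname{tr}\Sigma_k^{-1},\qquad \|D_k^+\bar x_k\|=(1+o(1))\sqrt{\nu_k}+o(1). \tag{20}$$

For matrices $D,D'$ of full row rank and invertible $\Phi$, we have $(\Phi D)^+=D^+\Phi^{-1}$ and $\|D^+-D'^+\|\le2\|D^+\|\|D'^+\|\|D-D'\|$ [17]. By (19), $D_k=\Phi_kD_{k-1}+\tilde O(k^{-1.6})$, and so
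$$D_k^+=D_{k-1}^+\Phi_k^{-1}+\tilde O(k^{-0.56}).$$
Set $\alpha_k=D_{k-1}^+b_k$. Expanding $\Phi_k^{-1}$ and using (19) with $\bar x_k=O(k^{-0.48})$, we obtain
$$D_k^+-D_{k-1}^+=\alpha_kg_k^{\mathsf T}-\xi_kD_{k-1}^+W_k+\tilde O(k^{-0.56}),$$
$$D_k^+\bar x_k-D_{k-1}^+\bar x_{k-1}=\alpha_k\xi_k+\tilde O(k^{-1.04}).$$

The coefficients $\alpha_k$ and $D_{k-1}^+W_k$ are $\mathcal F_{k-1}$-measurable, and they are $O(k^{-0.28})$ on $\mathcal E$. Replace each by zero when $k\le q$ or when its norm exceeds $k^{-1/4}$. On $\mathcal E$ this changes only finitely many terms. The martingale convergence theorem and Kronecker's lemma then give $\sum_{t\le k}\xi_tD_{t-1}^+W_t=o(k^{0.3})$. With $\Xi_k=\sum_{t\le k}\alpha_t\xi_t$, it follows that
$$D_k^+=\sum_{t\le k}\alpha_tg_t^{\mathsf T}+O(k^{0.45}),\qquad D_k^+\bar x_k=\Xi_k+O(1). \tag{21}$$

Let $\langle\Xi\rangle_n=\sum_{t\le n}\|\alpha_t\|^2$. Hardy's inequality [18] states that
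$$\sum_{k\le n}\Big(\frac1k\sum_{t\le k}\|\alpha_t\|\Big)^2\le4\langle\Xi\rangle_n .$$
Suppose $\Lambda_\infty=\infty$. Since $\sum k^{-1.1}<\infty$, relations (20) and (21) and Minkowski's inequality show that $\langle\Xi\rangle_n\to\infty$ and
$$\Lambda_n\le(4\bar g^2+o(1))\langle\Xi\rangle_n. \tag{22}$$

Finally, we claim that $\limsup\|\Xi_n\|^2/\langle\Xi\rangle_n\ge1$ almost surely when $\langle\Xi\rangle_\infty=\infty$. Join the partial sums of the $\xi_k$ by independent Brownian bridges. This extends $\Xi$ to a continuous martingale, whose oscillation on $[n-1,n]$ tends to zero because $\|\alpha_n\|\le n^{-1/4}$. If the claim failed, the continuous local martingale $\|\Xi\|^2-\langle\Xi\rangle$ would tend to $-\infty$ with positive probability. This is impossible, since a continuous local martingale almost surely either converges to a finite limit or is unbounded in both directions [19, Ch. V, §1].

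Combining the claim with (20)–(22) proves the theorem. ∎

**Remark 5.** For the linear model $\mathcal M(p_j,y)=y_j$, rule (14) is an instance of (3), and both cases of Theorem 3 occur with $\mathcal E$ holding almost surely. With $s_n=\sqrt{n+1}$, we have $\Sigma_k\asymp I/k$, and $\nu_n\ge c\log n$ infinitely often. With $s_n=\sqrt n/\log n$ for large $n$, the bracket in (15) converges, so $\nu_n$ is bounded while $\Sigma_k\asymp(\log k)^2I/k$. By comparison, the sample mean with its exact covariance has normalised squared error $O(\log\log n)$.

## V. Conclusion

On a periodic patrol, injective finite-window estimators that share their data can improve on the noise floor of [1] and keep an entropy power comparable to their error. In the setting of Theorem 2, the nonincreasing rates $r_k$ achievable in this way are exactly those with $\sum1/(k^2r_k)<\infty$. Any positive efficiency forces polynomial collapse, and the best achievable value of $\limsup K_k/\sqrt{\log k}$ is $d/\sqrt2$. For the least-squares rule, the same summability condition is necessary for bounded normalised error under feedback, within the conditions of Theorem 3.

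The bounds are asymptotic, and Theorem 1 controls entropy power rather than covariance. General nonlinear rules under feedback are not covered. Nor are non-injective rules, member-dependent gains, private perturbations of the readings or interaction between members, so these are the design changes through which the limits may be avoided.

## References

[1] Z. Li, W.-H. Chen, and J. Yang, "Concurrent active learning in autonomous airborne source search: Dual control for exploration and exploitation," arXiv:2108.08062, 2021.

[2] M. Vergassola, E. Villermaux, and B. I. Shraiman, "'Infotaxis' as a strategy for searching without gradients," *Nature*, vol. 445, pp. 406–409, 2007.

[3] M. Hutchinson, H. Oh, and W.-H. Chen, "Entrotaxis as a strategy for autonomous search and source reconstruction in turbulent conditions," *Information Fusion*, vol. 42, pp. 179–189, 2018.

[4] W.-H. Chen, C. Rhodes, and C. Liu, "Dual control for exploitation and exploration (DCEE) in autonomous search," *Automatica*, vol. 133, 109851, 2021.

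[5] S. Dong, H. Yang, Q. Liu, and W.-H. Chen, "Real-time auto-optimization in unknown environments via structure-exploiting dual control for exploration and exploitation," arXiv:2605.22431, 2026.

[6] G. Burgers, P. J. van Leeuwen, and G. Evensen, "Analysis scheme in the ensemble Kalman filter," *Monthly Weather Review*, vol. 126, pp. 1719–1724, 1998.

[7] J. S. Whitaker and T. M. Hamill, "Ensemble data assimilation without perturbed observations," *Monthly Weather Review*, vol. 130, pp. 1913–1924, 2002.

[8] R. Young, "Epistemic uncertainty is not the reducible kind," arXiv:2606.12646, 2026.

[9] D. Maclaurin, D. Duvenaud, and R. P. Adams, "Early stopping is nonparametric variational inference," arXiv:1504.01344, 2015.

[10] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," arXiv:2102.05802, 2021.

[11] M. Braverman, S. Garg, and D. P. Woodruff, "The coin problem with applications to data streams," in *Proc. IEEE FOCS*, 2020.

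[12] Z. Wu, Z. Wang, and M. Deng, "The cost of working memory in streaming mean estimation," arXiv:2610.39540, 2026.

[13] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

[14] R. Landauer, "Irreversibility and heat generation in the computing process," *IBM Journal of Research and Development*, vol. 5, pp. 183–191, 1961.

[15] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

[16] J. Sacks, "Asymptotic distribution of stochastic approximation procedures," *Annals of Mathematical Statistics*, vol. 29, pp. 373–405, 1958.

[17] P.-Å. Wedin, "Perturbation theory for pseudo-inverses," *BIT*, vol. 13, pp. 217–232, 1973.

[18] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.

[19] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.
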